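# Output Stream of Threshold-2 Binding Neuron with Feedback: a Short Derivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interspike interval distribution of the binding neuron with threshold 2, instantaneous feedback and Poisson input was found by Vidybida (2007b) by means of multiple integrals. Here it is obtained from one shift of variables and one integral of a power function. The shift shows that, for memory duration $\tau$, the output interval is distributed as $Y_0+Y_1+\dots+Y_{[Y_0/\tau]}$, where the $Y_i$ are independent input intervals and $[x]$ is the integral part of $x$. The same representation gives the normalization, the mean and the coefficient of variation. The corresponding results for the threshold-2 neuron without feedback follow as consequences. The formulas are known, and the contribution of this paper is their proof.

**Keywords:** binding neuron · feedback · Poisson process · interspike interval · probability density

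## 1 Introduction

A binding neuron (BN) keeps each impulse it receives for a fixed time $\tau>0$ (Vidybida 1998). As soon as it holds $N_0$ impulses, it fires and its memory is emptied. In the binding neuron with feedback (BNF), the output spike returns to the input without delay and is stored like any other impulse. Throughout this paper $N_0=2$, and the external input is a Poisson stream of intensity $\lambda>0$.

The main result of Vidybida (2007b, Eqs. (4), (7)) is an exact expression for the density $P_b(t,\tau)$ of the BNF interspike intervals (ISI). For each possible number of the triggering impulse, an iterated integral is evaluated there and a second one is subtracted, the largest number being treated separately. The normalization and the moments are then derived with the help of results on the BN (Vidybida 2007a).

The expression reappears in Arunachalam et al. (2013), where other input streams are treated as well. The usual tool for such streams is the Laplace transform (see Shchur 2023 for the BN), and the density then has to be recovered by inversion. One can also obtain $P_b$ from the BN density through the relation of Vidybida (2014), provided the BN density is already known.

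The same random variable occurs in reliability theory, as the lifetime in the $\delta$-shock model (Li and Kong 2007) and in the work of Todinov (2003). The shortest derivations known to us come from that field and are given by Covo (2010, Sec. 1). He proves Todinov's formula for the survival function in two ways: by conditioning on the number of impulses and shifting uniform order statistics, and by induction in an integral equation. Differentiation of that formula gives $P_b$. For the moments, Covo uses a separate decomposition (his Eq. (1.10)), in which each long input interval is written as $\tau$ plus an exponential variable.

That decomposition is the closest antecedent of our argument, and the idea of taking $\tau$ away from each long interval is not ours. The step we add is to give all the time taken away to the final, short interval. This interval then becomes an ordinary exponential variable, whose value tells how many long intervals there were. Building an exponential variable from a count of failed trials and one accepted remainder is an old idea of von Neumann (1951). To our knowledge, it has not been used for the present problem.

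None of the cited results is used in the proofs below. To obtain the density we need only two textbook facts. The intervals of a Poisson stream are independent with density $\lambda e^{-\lambda x}$, and the sum of $n\ge1$ of them has density $\lambda^n x^{n-1}e^{-\lambda x}/(n-1)!$, $x>0$.

## 2 Firing Rule and Output Intensity

Let the BNF fire at moment 0, and let $X_1,X_2,\dots$ be the successive intervals of the input stream, counted from that moment. Call an interval *short* if it is less than $\tau$, and *long* otherwise. Equality with $\tau$ has probability zero, so the convention adopted for it is immaterial. Put $q=e^{-\lambda\tau}$.

At moment 0, and just after every input impulse, the neuron stores exactly one impulse, and that impulse is fresh. Indeed, an input either finds the memory empty and is stored, or causes a firing and is replaced by the feedback spike. Hence an input triggers the neuron if and only if it ends a short interval. The first output ISI is therefore

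$$
T=X_1+\dots+X_{G+1},\tag{1}
$$

where $G$ is the number of long intervals before the first short one. After each firing the construction restarts with new independent input intervals, so the output ISIs are independent copies of $T$.

The output intensity follows from this rule as in Vidybida (2007b). Let $t>\tau$ and let $s$ be small. Up to events of probability $O(s^2)$, the neuron fires in $[t;t+s[$ exactly when both $[t;t+s[$ and $]t-\tau;t[$ contain an input. These two events are independent, and so

$$
\lambda_o=\lambda(1-q).\tag{2}
$$

## 3 Distribution of Output Intervals

Let $Y_0,Y_1,\dots$ be independent variables with density $\lambda e^{-\lambda y}$, and put

$$
G'=[Y_0/\tau],\qquad T'=Y_0+Y_1+\dots+Y_{G'}.\tag{3}
$$

We compare these variables with $G$ and $T$. Fix $n\ge0$. The event $G=n$ means that $(X_1,\dots,X_{n+1})$ lies in the region

$$
x_1,\dots,x_n\ge\tau,\qquad 0\le x_{n+1}<\tau .
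$$

Move time $\tau$ from each long interval to the short one:

$$
y_0=x_{n+1}+n\tau,\qquad y_i=x_i-\tau\quad(1\le i\le n).\tag{4}
$$

This maps the region one-to-one onto

$$
y_1,\dots,y_n\ge0,\qquad n\tau\le y_0<(n+1)\tau,
$$

which is the event $G'=n$. The map (4) preserves volume and the sum of the coordinates. It therefore preserves probability, because the joint density $\lambda^{n+1}e^{-\lambda\cdot\text{sum}}$ depends on the sum alone. The sum equals $T$ on the first region and $T'$ on the second. Thus

$$
\Pr(G=n,\ T\le t)=\Pr(G'=n,\ T'\le t)\quad\text{for all } n\ge 0,\ t\ge0.\tag{5}
$$

Since $G'$ is always finite, $G$ is finite with probability 1, and **$T$ has the same distribution as $T'$**.

It remains to write down the density of $T'$. If $G'=0$, then $T'=Y_0<\tau$. This case contributes $\lambda e^{-\lambda t}$ for $t<\tau$ and nothing for $t\ge\tau$.

If $G'=n\ge1$, then $Y_0$ lies in $[n\tau;(n+1)\tau[$, and $n$ independent exponential variables are added to it. The contribution is zero for $t<n\tau$, and for $t\ge n\tau$ it equals

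$$
\begin{aligned}
&\int_{n\tau}^{\min(t,\,(n+1)\tau)}\lambda e^{-\lambda y}\,
\frac{\lambda^n(t-y)^{n-1}}{(n-1)!}\,e^{-\lambda(t-y)}\,dy\\[4pt]
&\qquad=\lambda e^{-\lambda t}\,\frac{\lambda^n}{n!}
\Big((t-n\tau)^n-\big(t-(n+1)\tau\big)_+^{\,n}\Big),
\end{aligned}\tag{6}
$$

where $u_+=\max(u,0)$. Adding the contributions and writing $k=n+1$, we arrive at the following result.

**Theorem** (Vidybida 2007b). *Let a BNF with threshold 2 and memory $\tau>0$ be driven by a Poisson stream of intensity $\lambda>0$. Its output ISI has the density*

$$
P_b(t,\tau)=\lambda e^{-\lambda t}\qquad\text{for } 0\le t<\tau,\tag{7}
$$

*and, for $m\tau\le t<(m+1)\tau$ with $m=1,2,\dots$,*

$$
\begin{aligned}
P_b(t,\tau)=\lambda e^{-\lambda t}\Bigg(&\frac{\lambda^m}{m!}(t-m\tau)^m\\
&+\sum_{2\le k\le m}\frac{\lambda^{k-1}}{(k-1)!}
\Big(\big(t-(k-1)\tau\big)^{k-1}-(t-k\tau)^{k-1}\Big)\Bigg).
\end{aligned}\tag{8}
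$$

The proof of the theorem is complete. By (5), the term (6) is also the density of the event that the ISI equals $t$ and is ended by input number $n+1$.

## 4 Properties of the distribution

The function $P_b$ has been obtained as the density of a finite random variable, so its integral equals 1 without further calculation.

### 4.1 Relation to the neuron without feedback

Let $T_0$ be the ISI of the BN with the same $\lambda$, $\tau$ and threshold, and let $P(t,\tau)$ be its density. The BN is empty after a firing. The next input puts it into the state of a BNF which has just fired, and the two models behave identically from then until the next spike. Hence, as noted in Covo (2010) and Vidybida (2014),

$$
T_0\overset{d}{=}X+T,\tag{9}
$$

where $X$ is an input interval independent of $T$.

Conversely, $T\ge\tau$ holds exactly when $X_1\ge\tau$, which has probability $q$. In that case the BNF is empty at moment $\tau$, and the subsequent input is again Poisson. The remaining time $T-\tau$ is then distributed as $T_0$, so that

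$$
P_b(t,\tau)=e^{-\lambda\tau}P(t-\tau,\tau),\qquad t\ge\tau.\tag{10}
$$

Thus (8) determines the BN density as well.

### 4.2 Mean interval

Since $\Pr(G'\ge n)=\Pr(Y_0\ge n\tau)=q^n$, the variable $G'$ is geometric, with

$$
\mathrm E\,G'=\frac{q}{1-q},\qquad \operatorname{Var}G'=\frac{q}{(1-q)^2}.\tag{11}
$$

By (3), given $Y_0$ the variable $T'$ has mean $Y_0+G'/\lambda$ and variance $G'/\lambda^2$. The mean ISI is therefore

$$
W=\frac{1+\mathrm E\,G'}{\lambda}=\frac{1}{\lambda(1-e^{-\lambda\tau})},\tag{12}
$$

which is the reciprocal of (2).

### 4.3 Second moment and coefficient of variation

Write $Y_0=\tau G'+R$ with $0\le R<\tau$. The joint density of $(G',R)$ at $(n,r)$ is the product $q^n\cdot\lambda e^{-\lambda r}$. So $R$ is independent of $G'$, and $\operatorname{Cov}(Y_0,G')=\tau\operatorname{Var}G'$. The law of total variance now gives

$$
\begin{aligned}
\operatorname{Var}T&=\frac{\mathrm E\,G'}{\lambda^2}+\operatorname{Var}\Big(Y_0+\frac{G'}{\lambda}\Big)\\
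&=\frac{1+\mathrm E\,G'+\operatorname{Var}G'}{\lambda^2}+\frac{2\tau}{\lambda}\operatorname{Var}G'\\
&=W^2+2\lambda\tau q\,W^2,
\end{aligned}\tag{13}
$$

because $1+\mathrm E\,G'+\operatorname{Var}G'=(1-q)^{-2}$ by (11). For the second moment and the coefficient of variation this yields

$$
W_2=\frac{2e^{\lambda\tau}}{\lambda^2}\,\frac{e^{\lambda\tau}+\lambda\tau}{(e^{\lambda\tau}-1)^2},
\qquad
c_{bv}=\sqrt{1+2\lambda\tau e^{-\lambda\tau}}.\tag{14}
$$

The largest value of $c_{bv}$ is $\sqrt{1+2/e}$, attained at $\lambda\tau=1$.

For the BN, relation (9) adds $1/\lambda$ to the mean and $1/\lambda^2$ to the variance. With $x=\lambda\tau$, its mean and its coefficient of variation $c_v$ satisfy

$$
\mathrm E\,T_0=\frac{2-q}{\lambda(1-q)},\qquad
c_v^2=1-\frac{2(1-q-xq)}{(2-q)^2}.\tag{15}
$$

The derivative of $c_v^2$ with respect to $x$ is $-2q\,\big(2x+xq-2(1-q)\big)/(2-q)^3$, which is negative since $1-q<x$. So $c_v$ decreases from 1 to $1/\sqrt2$ as $\lambda\tau$ runs from 0 to $\infty$, whereas $c_{bv}>1$ for every $\lambda\tau>0$.

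## 5 Conclusions

For threshold 2 and Poisson input, the ISI density of the BNF follows from the shift (4) and the integral (6). The proof involves no iterated integrals, order statistics, integral equation, induction or transform. It gives the density directly, as a sum of nonnegative terms, with no survival function to differentiate. The same representation (3) gives the moments, so the neuron without feedback does not have to be solved first.

## 6 Discussion

The saving over the order-statistics proof comes from conserving the total time. In that proof the compulsory pauses are cut out, and what is computed is the probability that no firing has yet occurred. In (4) the pauses are only moved, so the firing moment stays where it was. The $n+1$ conditions on the input intervals become one condition on one interval, and only that interval has to be integrated over.

The representation also explains why the BNF output is more variable than a Poisson stream. If $G'$ in (3) were independent of $Y_0$, with the same geometric distribution, the variance would be exactly $W^2$, as for a Poisson stream of intensity $\lambda_o$. In fact a large $Y_0$ brings more summands with it. The whole excess in (13) is the resulting covariance term, $2\operatorname{Cov}(Y_0,G')/\lambda$.

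Both assumptions of the theorem enter the argument. Threshold 2 makes firing depend on a single input interval, and Poisson input makes the joint density depend only on the sum of the intervals. Nothing is claimed here for other input streams, or for the higher thresholds which Vidybida (2007b) studied numerically.

## References

Arunachalam V, Akhavan-Tabatabaei R, Lopez C (2013) Results on a binding neuron model and their implications for modified hourglass model for neuronal network. Comput Math Methods Med 2013: 374878

Covo S (2010) On probabilities associated with the minimum distance between events of a Poisson process in a finite interval. arXiv:1007.0283

Li ZH, Kong XB (2007) Life behavior of $\delta$-shock model. Statist Probab Lett 77: 577–587

Shchur OV (2023) Output stream of binding neuron with threshold 2 stimulated with renewal process. Ukr J Phys 68(3): 170

Todinov MT (2003) Minimum failure-free operating intervals associated with random failures of non-repairable components. Comput Ind Eng 45: 475–491

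Vidybida AK (1998) Inhibition as binding controller at the single neuron level. BioSystems 48: 263–267

Vidybida AK (2007a) Input-output relations in binding neuron. BioSystems 89: 160–165

Vidybida AK (2007b) Output stream of binding neuron with feedback. arXiv:0706.0163. Journal version: Output stream of binding neuron with instantaneous feedback. Eur Phys J B 65: 577–584 (2008)

Vidybida AK (2014) Relation between firing statistics of spiking neuron with instantaneous feedback and without feedback. arXiv:1412.7958

von Neumann J (1951) Various techniques used in connection with random digits. Natl Bur Stand Appl Math Ser 12: 36–38
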